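# Teaching a Normal Mean by Counting Visits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof of Walsh and Goschin's theorem that a teacher who decides when to stop sampling can teach a Normal mean to accuracy $\epsilon$ with $O(1/\epsilon)$ expected samples. The proof counts the visits of a random walk to one fixed interval. For every fixed failure probability $\delta>0$ it gives the stronger bound $O(\epsilon^{-2/3})$, even in the worst case. The original argument restates the theorem as an $O(1/\epsilon)$ bound on the expected time until the empirical mean is first $\epsilon$-accurate. We show that this restatement is false: that expectation has order $\epsilon^{-4/3}$. Together, our bounds determine the optimal expected teaching time up to absolute constants.

## 1 Introduction

A teacher who cannot choose the outcome of a noisy experiment can still choose when the lesson ends. Consider an instructor who weighs an object repeatedly on an unreliable scale while a student averages the readings. The student alone would need about $1/\epsilon^2$ readings to trust the average to within $\epsilon$. The instructor knows the weight, and can end the lesson as soon as the average happens to be right.

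Walsh and Goschin [2012] study this effect in their *Noisy Subset Teaching Dimension* (NSTD) protocol, which has an accuracy parameter $\epsilon$ and a failure probability $\delta$. Their main sample complexity result, Theorem 3 of that paper, says that the mean of a Normal distribution with known variance can be taught with $O(1/\epsilon)$ samples in expectation. They treat the following two statements as equivalent.

- **The teaching bound.** For a given $\delta>0$, some teacher achieves accuracy $\epsilon$ with probability at least $1-\delta$ using $O(1/\epsilon)$ expected samples.
- **The hitting-time bound.** The first time at which the empirical mean is within $\epsilon$ of the true mean has expectation $O(1/\epsilon)$.

We prove the teaching bound, with a better exponent, from independence of the samples and the shape of the Normal density. The whole proof is in Section 4.

We do not prove the hitting-time bound, because it is false. So is any $O(1/\epsilon)$ teaching bound that holds uniformly as $\delta\to0$. Section 5 proves this and gives the correct rates. It is not needed for the teaching bound.

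## 2 Earlier Approaches

We begin with the original argument, of which we know no later simplification or correction, and then turn to related work.

Walsh and Goschin [2012] center the partial sums to obtain a walk $W_t$ that must enter the window $[-\epsilon t,\epsilon t]$. They approximate the walk by Brownian motion and use the inverse Gaussian distribution to bound the passage time across each edge of the window separately. However, entering the window requires both edge conditions to hold at the same integer time. While $t$ is much smaller than $1/\epsilon$, the window is narrower than a typical step, and the walk can jump over it. We keep their centered walk but work in discrete time and never analyze a crossing.

Our counting method is classical in the study of recurrence [Chung and Fuchs, 1951; Dvoretzky and Erdős, 1951]. The closest result we know is due to Pène et al. [2013], who study the time a walk needs to hit a small *fixed* interval $(-a,a)$. In the proof of their Theorem 1, a last-visit decomposition gives a tail bound of order $1/(a\sqrt n)$ in the finite variance case. We prove an estimate of the same type from scratch. Our contribution is to fit a fixed interval of the right size inside the growing window, and to use the permitted failure probability to cut off long lessons.

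Other work gives the sampler different powers. For confidence intervals of fixed width, optional stopping does not improve the worst-case expected sample size of a statistician who does not know the Normal mean [Stein and Wald, 1947]. The *last* time the empirical mean errs by $\epsilon$ has order $\epsilon^{-2}$ [Hjort and Fenstad, 1992]. In super-teaching [Ma et al., 2018; Barak-Pelleg and Berend, 2026], the teacher may discard observations, whereas our learner receives every sample drawn.

## 3 Teachers and Stopping Rules

In this section we fix the model and record two properties of the Normal density.

### 3.1 The Teaching Protocol

Let $X_1,X_2,\dots$ be independent $Normal(p,1)$ samples, and let $\hat p_t$ be the average of the first $t$. A known variance $\sigma^2$ reduces to this case on replacing $\epsilon$ by $\epsilon/\sigma$.

An NSTD teacher knows $p$, sees each sample, and decides when to stop. The learner then receives the unordered collection. Walsh and Goschin [2012, Section 3.2] require the distribution fitted to a teaching collection to be $\epsilon$-accurate with probability $1-\delta$. We formalize this as follows.

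**Definition 1.** *An* $(\epsilon,\delta)$-teacher *is an almost surely finite stopping time $\tau\ge1$ for the samples such that $\Pr[|\hat p_\tau-p|>\epsilon]\le\delta$. It may depend on $p$ and on independent randomness.*

Like the original proof, this definition measures error in the mean. Using total variation changes only constants, since the distance between $Normal(p,1)$ and $Normal(q,1)$ lies between $\frac13\min(|p-q|,1)$ and $|p-q|$. The protocol's learners are *distribution consistent*: they predict within $\epsilon$ of the fitted distribution with probability $1-\delta$. Hence a guarantee for the fit gives one for the learner, and conversely, after doubling $\epsilon$ and $\delta$.

Put $W_0=0$ and $W_t=\sum_{i\le t}(X_i-p)$. The empirical mean first becomes accurate at time
$$T=T_\epsilon=\min\{t\ge1:\ |W_t|\le\epsilon t\}.$$
Our teacher stops at $\min(T,n)$ for a budget $n$. This form of policy comes from Walsh and Goschin's Theorem 2, where the budget is $H=\frac1{2\epsilon^2}\ln\frac2\delta$. We will use a budget of smaller order in $\epsilon$.

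### 3.2 Two Facts about the Normal Density

For $t\ge1$, the density $f_t(x)=(2\pi t)^{-1/2}e^{-x^2/(2t)}$ of $W_t$ is at most $1/(2\sqrt t)$ everywhere and at least $1/(6\sqrt t)$ on $[-1,1]$. Therefore
$$\frac{a}{3\sqrt t}\ \le\ \Pr[|W_t|\le a]\ \le\ \frac a{\sqrt t},\tag{1}$$
where the upper bound holds for all $a>0$ and the lower bound for $0<a\le1$.

Also, an interval of given length has the most mass when it is centered:
$$\Pr[|x+W_t|\le a]\le\Pr[|W_t|\le a]\qquad(x\in\mathbb R,\ t\ge0).\tag{2}$$
This is trivial for $t=0$. For $t\ge1$ the left side is even in $x$, with derivative $f_t(x+a)-f_t(x-a)\le0$ for $x\ge0$. (This is the one-dimensional case of the inequality of Anderson [1955].)

## 4 Teaching a Normal Mean

We now prove the teaching bound. From time $\epsilon^{-2/3}$ onward, the window contains the interval $[-\epsilon^{1/3},\epsilon^{1/3}]$. Before that time, the walk visits this interval at most three times on average. Comparing this number with the expected total number of visits bounds the chance of failure.

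**Theorem 1.** *For $0<\epsilon\le1$ and every integer $n\ge1$,*
$$\Pr[T>n]\le\frac{9}{\epsilon^{1/3}\sqrt n}.\tag{3}$$
*Consequently, for $0<\delta<1$ and $n=\lceil81\,\epsilon^{-2/3}\delta^{-2}\rceil$, the rule $\tau=\min(T,n)$ is an $(\epsilon,\delta)$-teacher, and $E[\tau]\le180\,\epsilon^{-2/3}/\delta$.*

*Proof.* Let $a=\epsilon^{1/3}$. Call a time $t\in\{0,\dots,n\}$ a *visit* if $|W_t|\le a$, and let $G$ be the expected number of visits. Call a visit *early* if $t<a^{-2}$ and *late* otherwise. At a late visit $|W_t|\le a\le\epsilon t$, so a late visit forces $T\le n$.

By (1), the expected number of early visits is at most
$$1+\sum_{1\le t<a^{-2}}\frac a{\sqrt t}\le3.$$

Now condition on the first late visit occurring at time $s$, and on the path up to $s$. By independence and (2), the time $s+k\le n$ is a visit with conditional probability at most $\Pr[|W_k|\le a]$. Summing over $0\le k\le n-s$, the conditional expected number of late visits is at most $G$. Adding the early and late visits gives
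$$G\le3+G\,\Pr[T\le n].$$
Thus $\Pr[T>n]\le3/G$. By (1), $G\ge n\cdot a/(3\sqrt n)=a\sqrt n/3$, which proves (3).

The rule $\tau$ fails only if $T>n$, and for the stated budget this has probability at most $\delta$. Since $\sqrt n\le10/(a\delta)$, summing (3) gives
$$E[\tau]=1+\sum_{k=1}^{n-1}\Pr[T>k]\le1+\frac9a\,(2\sqrt n-1)\le\frac{18\sqrt n}{a}\le\frac{180}{a^2\delta}.\qquad\square$$

For fixed $\delta$, this teacher never uses more than $O(\epsilon^{-2/3})$ samples, which proves the teaching bound. The constant in $O(1/\epsilon)$ can even be taken independent of $\delta$ once $\epsilon$ is small: $E[\tau]\le180/\epsilon$ whenever $\epsilon\le\delta^3$.

## 5 Limits on Teaching

Next we show that the allowance for failure in Theorem 1 is necessary, and find the cost of doing without it.

### 5.1 A Lower Bound for All Teachers

The walk is likely to miss the window until a time of order $\epsilon^{-2/3}$, by which point it has moved a distance of order $\epsilon^{-1/3}$. No stopping rule with finite mean can reduce this distance on average, and the window grows only at rate $\epsilon$. The next proof makes this precise.

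**Theorem 2.** *Let $0<\epsilon\le\frac14$ and $0\le\delta\le\frac14$. Every $(\epsilon,\delta)$-teacher satisfies*
$$E[\tau]\ge\min\left\{\frac{\epsilon^{-4/3}}{80},\ \frac{\epsilon^{-2/3}}{6400\,\delta}\right\},$$
*where the second term is infinite if $\delta=0$.*

*Proof.* We may assume $\mu=E[\tau]<\infty$. Let $m=\lfloor(4\epsilon)^{-2/3}\rfloor\ge1$. By (1),
$$\Pr[T\le m]\le\sum_{t=1}^m\epsilon\sqrt t\le\epsilon m^{3/2}\le\tfrac14.$$
If $\tau\le m$, then either $T\le m$ or the teacher fails. So $\Pr[\tau\le m]\le\frac12$. By (1) again, $\Pr[|W_m|\le\sqrt m/4]\le\frac14$. Hence, with probability at least $\frac14$, both $\tau>m$ and $|W_m|>\sqrt m/4$. Since $m\ge\frac12(4\epsilon)^{-2/3}$,
$$E|W_{\min(\tau,m)}|\ge\frac{\sqrt m}{16}\ge\frac{\epsilon^{-1/3}}{40}.$$

The terms of $W_\tau=\sum_{t\ge1}(X_t-p)\mathbf 1\{\tau\ge t\}$ are martingale differences whose variances sum to $\mu$. The series therefore converges in $L^2$, and $E[W_\tau^2]=\mu$ (Wald's second identity). Moreover, the conditional mean of $W_\tau$ given the history up to time $m$ is $W_{\min(\tau,m)}$. By Jensen's inequality, $E|W_\tau|\ge E|W_{\min(\tau,m)}|$.

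When the teacher succeeds, $|W_\tau|\le\epsilon\tau$. Applying Cauchy–Schwarz on the failure event, we obtain
$$\frac{\epsilon^{-1/3}}{40}\le E|W_\tau|\le\epsilon\mu+\sqrt{\delta\mu}.$$
One of the last two terms is at least $\epsilon^{-1/3}/80$, and the claim follows. $\square$

### 5.2 Teaching without Failure

Theorem 2 refutes the hitting-time bound. A standard exponential change of measure shows that its exponent is the correct one.

**Theorem 3.** *For $0<\epsilon\le\frac14$,*
$$\frac{\epsilon^{-4/3}}{80}\le E[T]\le70\,\epsilon^{-4/3}.$$

*Proof.* By (3), $T$ is almost surely finite, so it is an $(\epsilon,0)$-teacher. Theorem 2 gives the lower bound.

For the upper bound, fix $n\ge1$ and let $A=\{T>n,\ W_n>\epsilon n\}$. By symmetry, $\Pr[T>n]=2\Pr[A]$. Let $Q$ be the law under which the first $n$ steps of $W$ are independent $Normal(\epsilon/2,1)$. The density of their original law with respect to $Q$ is $\exp(-\epsilon W_n/2+\epsilon^2n/8)$, which is at most $e^{-3\epsilon^2n/8}$ on $A$.

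On $A$ we also have $|W_t-\epsilon t/2|>\epsilon t/2$ for $1\le t\le n$. Under $Q$, the walk $W_t-\epsilon t/2$ has standard Normal steps, so (3) gives $Q(A)\le9(2/\epsilon)^{1/3}n^{-1/2}$. Therefore
$$\Pr[T>n]\le23\,\epsilon^{-1/3}n^{-1/2}e^{-3\epsilon^2n/8}.$$
Summing over $n$,
$$E[T]\le1+23\,\epsilon^{-1/3}\int_0^\infty x^{-1/2}e^{-3\epsilon^2x/8}\,dx=1+23\sqrt{8\pi/3}\;\epsilon^{-4/3}\le70\,\epsilon^{-4/3}.\qquad\square$$

The budget $H$ is too large to improve this rate. Run on Normal samples, Walsh and Goschin's policy stops at $\min(T_{\epsilon/2},\lceil H\rceil)$. By (3) it is an $(\epsilon/2,\delta')$-teacher with $\delta'=O(\epsilon^{2/3})$. Theorems 2 and 3 then show that its expected length is $\Theta(\epsilon^{-4/3})$.

The same lower bound applies to any teacher that may stop before $H$ only when the empirical mean is $\epsilon/2$-accurate, since such a teacher stops no sooner. Under that stricter reading of the protocol, the $O(1/\epsilon)$ claim is also false. Lowering the budget, as in Theorem 1, is therefore essential.

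## 6 Conclusions

One count of visits proves the $O(1/\epsilon)$ teaching bound for every fixed failure probability, and improves it to $O(\epsilon^{-2/3})$. For $\epsilon,\delta\le\frac14$, Theorems 1–3 show that the least expected length of an $(\epsilon,\delta)$-teacher is
$$\Theta\left(\min\left\{\frac{\epsilon^{-2/3}}{\delta},\ \epsilon^{-4/3}\right\}\right),$$
with absolute constants. If $\delta$ varies with $\epsilon$, the rate $O(1/\epsilon)$ is thus attainable exactly when $\delta=\Omega(\epsilon^{1/3})$. Like the original theorem, these results concern Normal samples. They make no claim about Walsh and Goschin's experiments with coins.
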